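# Exact Richardson Extrapolation for Extremum Seeking: Among Polynomial Objectives, Only Parabolas Admit It

Claude

*Autonomous unpublished manuscript*

**Abstract.** An extraction law computes the limit of an extremum seeking loop from finitely many samples of its state. We determine when such a law can be exact for the basic scalar loop, without noise or filter dynamics, and a polynomial objective with a local minimum. For a parabola, five samples of any non-periodic trajectory give the minimizer without error, at every tuning. For degree three or more, no non-periodic trajectory admits an exact closed-form law, whatever the number and the fixed spacing of the samples. The same is true for a parabola whose minimizer drifts exponentially.

## I. Introduction

Extremum seeking (ES) steers the input of an unknown map towards a minimizer by adding a sinusoidal dither and integrating the demodulated output (see e.g. [2]). Non-local practical stability is established in [3], and quantitative conditions on the tuning are given in [4]. Karafyllis and Krstić [5] show without averaging that every bounded solution of the basic scalar loop approaches a periodic one. This approach is slow when the dither amplitude $\epsilon$ is small. Most remedies change the loop, for instance through fixed-time flows [6] or higher-order Lie brackets [7]. Metsch, Neuhauser, Jouffroy, Laleg-Kirati and Reger [1] keep the loop and extrapolate its state. For a parabola they extract the minimizer from four samples, up to an error $\mathcal O(\epsilon^2)$. For a drifting parabola they obtain truncated laws, and note that their expansion would need infinitely many samples to be exact.

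In this article, we ask for which objectives extrapolation can remove the transient completely. We settle this for polynomial objectives with a local minimum and for laws in closed form, a class that includes radicals, exponentials, logarithms and their implicit inverses. For parabolas we give an exact law, which uses a shorter time window than that of [1] and no parameter of the objective. For every higher degree we prove that the samples of a non-periodic trajectory satisfy no closed-form relation at all. We prove the same for the exponentially drifting parabola of [1]. No smallness or genericity is assumed, and the formula may be tailored to the objective and to the trajectory.

The negative results concern algebraic independence of solutions of differential equations. Such independence is known for classes of autonomous first-order equations [8], [9]. Certain non-autonomous Abel equations are shown in [10] not to reduce to Riccati or Weierstrass equations. Ref. [11] reduces the independence of any number of solutions of a first-order equation to that of four. These results do not decide our case, in which the polynomial is arbitrary and different samples solve different non-autonomous equations. Our tools are expansions at movable singularities, as in the Painlevé test, Chebyshev's theorem on binomial integrals [12], the differential forms of Ax and Rosenlicht [13], [14], and differential Galois theory [15], [16].

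Section II defines exact extraction. Section III treats parabolas, higher degrees and drift. Examples and an outlook follow, and the appendix contains the technical proofs.

## II. Preliminaries

### A. Problem formulation

Let $\epsilon,\omega>0$ and $T:=2\pi/\omega$. We study the loop

$$\dot x=-f\big(x+\epsilon\sin\omega t-q(t)\big)\sin\omega t. \tag{1}$$

The drift $q$ vanishes except in Subsection III-C. As in the analysis of [1], the high-pass filter has no dynamics of its own. There it removes the offset of $f$, while here the offset is arbitrary.

A *trajectory* is a real solution on $[0,\infty)$, and *periodic* means $T$-periodic. For offsets $0\le\tau_1<\dots<\tau_m$, the samples of a trajectory trace the analytic curve

$$\gamma(t):=\big(t,\,x(t+\tau_1),\dots,x(t+\tau_m)\big).$$

### B. Exact extraction

The simplest exact extrapolation is Aitken's. If $S_j=L+C\theta^j$ with $C\ne0$ and $\theta\neq0,1$, then

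$$\frac{S_jS_{j+2}-S_{j+1}^2}{S_j-2S_{j+1}+S_{j+2}}=L$$

for all $j$. We look for an analogue for (1) in a wide class of formulas.

**Definition II.1.** A function $R$ has *closed form* at $v_0\in\mathbb C^d$ if $R=y_1$, where $y_1,\dots,y_N$ are holomorphic near $v_0$ and satisfy $N$ equations

$$P_l\big(v,y_1,\dots,y_N,e^{y_1},\dots,e^{y_N}\big)=0. \tag{2}$$

Here the $P_l$ are complex polynomials, and the Jacobian of (2) with respect to $y$ is invertible at $(v_0,y(v_0))$.

Such functions are also called exponentially algebraic (see [17]). By stacking systems (2), one sees that the class is closed under arithmetic operations, radicals, $\exp$, $\log$ and composition, wherever these are regular. Implicit differentiation shows that it is closed under partial derivatives.

**Definition II.2.** An *exact extraction law* for a trajectory consists of offsets and a function $R$, meromorphic on a connected neighbourhood of an arc $\gamma([t_0,t_0+T])$, such that:

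1. $R$ has closed form at both ends of the arc;
2. $R$ is not a function of $t$ alone;
3. $R(\gamma(t+T))=R(\gamma(t))$ for $t$ near $t_0$.

The samples of the trajectory are *free* if, for all offsets and all $t_0\ge0$, no nonzero function of closed form at $\gamma(t_0)$ vanishes along $\gamma$ near $t_0$.

Condition 3 only asks that the output contain no transient. The output may be the minimizer, the limiting periodic solution, or any other periodic signal.

**Lemma II.3.** *A trajectory with free samples has no exact extraction law.*

*Proof.* Condition 3 is a closed-form relation among the samples at the offsets $\tau_j$ and $\tau_j+T$. Let $\tau$ be the smallest offset on whose sample $R$ depends. The right side depends on the sample at $\tau$ and the left side does not. Hence the relation is nontrivial. ∎

## III. Theory

### A. Basic model

**Proposition III.1.** *Let $f(x)=a+b(x-L)^2$ with $b>0$, and let $x$ be a non-periodic trajectory. For $t\ge0$ put*

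$$M_j:=\tfrac12\Big[x\big(t+\tfrac{jT}2\big)+x\big(t+\tfrac{(j+1)T}2\big)\Big],\qquad j=0,1,2,3.$$

*Then*

$$(M_0-M_1)(M_1-L)(M_3-L)=(M_2-M_3)(M_0-L)(M_2-L). \tag{3}$$

*As an equation for $L$, (3) has two simple roots. One lies strictly between $M_1$ and $M_2$, and the other is the minimizer.*

*Proof.* The function $y:=x-L$ solves the Riccati equation

$$\dot y=-\big(a+b(y+\epsilon\sin\omega t)^2\big)\sin\omega t.$$

So does each $y_j(t):=(-1)^jy(t+jT/2)$. This half-period symmetry is also used in [5]. We have

$$y_j-y_{j+1}=2(-1)^j(M_j-L),\qquad y_j-y_{j+2}=2(-1)^j(M_j-M_{j+1}).$$

If one of these differences vanished at some time, it would vanish identically and $x$ would be periodic. Since $M_j(t)=M_0(t+jT/2)$, the $M_j$ are therefore strictly monotone in $j$ and all lie on one side of $L$.

The cross ratio of four solutions of a Riccati equation is constant. Thus

$$\frac{(y_0-y_2)(y_1-y_3)}{(y_0-y_1)(y_2-y_3)}=-\frac{(M_0-M_1)(M_1-M_2)}{(M_0-L)(M_2-L)}$$

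has the same value at $t$ and at $t+T/2$. This is (3).

By monotonicity, the difference of the two sides of (3) takes opposite signs when $L$ is replaced by $M_1$ and by $M_2$. This gives a root between them. The minimizer lies outside that interval, so it is the second root. ∎

A simple root of (3) is a closed-form function of the samples, so (3) is an exact extraction law. It uses five samples in a window of length $2T$, whereas [1] uses four in a window of length $3T$.

The symmetry also identifies the error of the law in [1]. The period map is the square of an orientation-reversing real Möbius map. It is not the identity, so it is hyperbolic. If $x$ converges to the periodic solution $x^*$, it follows that

$$\frac1{x(t+jT)-x^*(t)}=\alpha(t)+\beta(t)\theta^{-j}$$

for some $\theta\in(0,1)$. This is the model fitted in [1], with $x^*(t)$ in place of $L$. Their four-point law thus returns exactly $x^*(t)$, and its error is the steady-state ripple.

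### B. Objectives of higher degree

Rescaling $t$, $x$ and $f$ and translating $x$, we may assume

$$\epsilon=\omega=1,\qquad f(X)=f_nX^n+f_{n-2}X^{n-2}+\dots+f_0,\qquad f_n\neq0.$$

Put $u:=x+\sin t$. These changes do not affect freeness. The translate $u(t+\tau)$ solves

$$\dot u=F_\tau(u):=\cos(t+\tau)-f(u)\sin(t+\tau). \tag{4}$$

We write $K_0:=\mathbb C(e^{\mathrm it})$ and $K_1:=\mathbb C(t,e^{\mathrm it})$.

**Proposition III.2.** *Let $f$ be a real polynomial of degree $n\ge3$. If $n=3$, assume that $f$ has a local minimum. Then, for all $\epsilon,\omega>0$, the samples of every non-periodic trajectory are free.*

*Proof.* The period map is increasing. Hence $u(t+2\pi j)\equiv u(t)$ for some integer $j\geq1$ would make $u$ periodic. It follows that the translates $u(t+2\pi j)$ are distinct, and that $u(t+r\pi)\equiv(-1)^ru(t)$ is impossible for integers $r\geq1$.

If $u$ were algebraic over $K_0$, all $u(t+2\pi j)$ would be roots of one polynomial. So $u$ and its translates are transcendental over $K_0$. By Lemma B.3, the translates $u(t+\tau)$, $\tau\ge0$, are algebraically independent over $K_0$.

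If one translate were algebraic over $K_1$, all later ones would be as well. This is impossible, since $K_1$ has transcendence degree one over $K_0$. A second application of Lemma B.3 shows that the translates are algebraically independent over $K_1$.

By Lemma A.2, a closed-form relation among them would now produce an integrating factor of the form (6). Appendix C excludes such a factor for $n\ge4$, and Appendix D does so for $n=3$. ∎

Together with Lemma II.3, the two propositions give the classification.

**Corollary III.3.** *Let $f$ be a nonconstant real polynomial with a local minimum. A non-periodic trajectory has an exact extraction law if and only if $f$ is quadratic.*

For rational laws, the remaining transient cannot decay faster than exponentially.

**Corollary III.4.** *In the setting of Proposition III.2, let $x$ converge to a periodic solution with Floquet multiplier $\theta\in(0,1)$. Let $\hat L(t)$ be a nonconstant rational function of finitely many samples. Then there is an integer $N$ such that, for all but finitely many $t\in[0,T]$,*

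$$\liminf_{j\to\infty}\ \theta^{-Nj}\,\big|\hat L(t+(j+1)T)-\hat L(t+jT)\big|>0.$$

*Proof.* As in Lemma II.3, $\hat L(t+T)-\hat L(t)$ is a quotient of two nonzero polynomials in the samples. By Koenigs' theorem, the period map is analytically conjugate to multiplication by $\theta$ near its fixed point. For large $j$, the two polynomials at time $t+jT$ therefore equal $Z_1(t,\theta^j)$ and $Z_2(t,\theta^j)$, where $Z_1,Z_2$ are analytic near $[0,T]\times\{0\}$. By freeness neither vanishes identically. Their leading Taylor coefficients in the second variable have finitely many zeros in $[0,T]$, which proves the claim. ∎

### C. Including a drift

**Proposition III.5.** *Let $f(x)=a+b(x-L)^2$ with $b>0$, and let $q(t)=q_0e^{-\delta t}$ with $q_0\ne0$ and $\delta>0$. Then, for all $\epsilon,\omega>0$, the samples of every trajectory are free. In particular there is no exact extraction law, even if $a,b,q_0,\delta$ are known.*

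*Proof.* Normalize $\epsilon=\omega=1$, and put $u:=x-L-q+\sin t$ and $u_j(t):=u(t+\tau_j)$. Then

$$\dot u_j=A_j+B_ju_j^2, \tag{5}$$

where

$$A_j=\delta e^{-\delta\tau_j}q+\cos(t+\tau_j)-a\sin(t+\tau_j),\qquad B_j=-b\sin(t+\tau_j).$$

Choose $v_j\neq0$ with $\dot v_j=-B_ju_jv_j$. Appendix E shows that the $2m$ functions $u_j,v_j$ are algebraically independent over $K:=K_1(q)$.

By Lemma A.2, a closed-form relation would give $\rho\ne0$, algebraic over $K(u_1,\dots,u_m)$, with $\dot\rho=-2B_ju_j\rho$ for some $j$. Then $\rho$ is a constant multiple of $v_j^2$, which contradicts the independence. ∎

The need for infinitely many samples observed in [1] is therefore not caused by their perturbation expansion.

## IV. Examples

### A. A perturbed parabola

Let $f(x)=x^2+\sigma x^3$. The averaged equation is

$$\dot x=-\tfrac\epsilon2\big(2x+3\sigma x^2+\tfrac34\sigma\epsilon^2\big).$$

For small $\epsilon$ it has an exponentially stable equilibrium near $0$. For large $\omega$, the loop therefore has an exponentially stable periodic solution. If $\sigma=0$, the non-periodic trajectories that it attracts obey (3). If $\sigma\ne0$, however small, none of them has an exact law, and Corollary III.4 applies.

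### B. A catenary

Corollary III.3 does not extend to all analytic objectives. Let $f(x)=a+b\cosh\sigma(x-L)$ with $b,\sigma>0$, and define $y_j$ as in Proposition III.1. The functions $e^{\sigma y_j}$ solve one Riccati equation. Their cross ratio gives (3) with each of the six differences $d$ replaced by $\sinh\sigma d$. This is a quadratic equation for $e^{2\sigma L}$, and the same rule selects the root. For known $\sigma$ it is an exact law.

## V. Summary and Outlook

For the basic scalar loop and polynomial objectives with a local minimum, exact closed-form extrapolation of non-periodic trajectories is possible precisely for parabolas. An exponential drift destroys it even there. The negative results concern finitely many samples of the state at fixed offsets. They do not exclude approximate laws, or schemes that also read values of $f$.

We have not treated noise, filter dynamics or several inputs. The catenary also raises the problem of classifying all elementary objectives that admit an exact law.

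## Appendix

A bar over a field denotes its algebraic closure. We use two standard facts in characteristic zero. The Puiseux series over an algebraically closed field form an algebraically closed field. Derivations extend uniquely to algebraic extensions, so every extension of a differential embedding to an algebraic extension is again differential.

### A. Calculus Lemmata

For $n\ge3$ put

$$k:=n-1,\qquad p:=1+\tfrac1k,\qquad \nu:=\tfrac12+\tfrac1k,\qquad h(\xi):=\xi^p(1-\xi)^{-\nu-2}.$$

**Lemma A.1.** *The function $h$ has no algebraic primitive. If $n\ge4$, it has no elementary primitive.*

*Proof.* By Chebyshev's theorem [12], $\xi^\alpha(1-\xi)^\beta$ with rational $\alpha,\beta$ has an elementary primitive only if $\alpha$, $\beta$ or $\alpha+\beta$ is an integer. Here these numbers are $1+\frac1k$, $-\frac52-\frac1k$ and $-\frac32$. This settles $k\ge3$. For $k=2$, the function $\xi^{3/2}(1-\xi)^{-3}$ has residue $\pm\frac38$ at $\xi=1$, so its primitives are not algebraic. ∎

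The next lemma is an application of the method of [13], [14].

**Lemma A.2.** *Let $K\supset\mathbb C(t)$ be a differential field of meromorphic germs at $t_0$. Let $u_1,\dots,u_m$ be holomorphic germs, algebraically independent over $K$, with $\dot u_j=\Phi_j(u_j)$ and $\Phi_j\in K[X]$. Suppose that a nonzero closed-form function $Q$ vanishes along $(t,u_1,\dots,u_m)$. Then there are an index $j$, constants $c_l\in\mathbb C$, and germs $g,g_l$ algebraic over $K(u_1,\dots,u_m)$ such that*

$$\rho:=\frac{\partial g}{\partial u_j}+\sum_l\frac{c_l}{g_l}\frac{\partial g_l}{\partial u_j}\ne0,\qquad \dot\rho=-\Phi_j'(u_j)\rho. \tag{6}$$

*Proof.* Not all partial derivatives of $Q$ in the last $m$ variables vanish along the curve. Replacing $Q$ by a derivative, we may assume that $Q$ vanishes along the curve and some $\partial Q/\partial u_j$ does not.

Let $E$ be the field of all meromorphic germs at $t_0$. The module of differentials $\Omega_{E/K}$ carries the operator $\nabla(\alpha\,d\beta)=\dot\alpha\,d\beta+\alpha\,d\dot\beta$ (see [14]). The $du_j$ are linearly independent, and $\nabla du_j=\Phi_j'(u_j)\,du_j$. So their span $\mathcal M$ is stable under $\nabla$.

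Restrict the functions $y_l$ in the system (2) for $Q$ to the curve. Put $z_l:=e^{y_l}$ and $\eta_l:=dz_l/z_l-dy_l$, so that $\nabla\eta_l=0$. Apply $d$ to (2), substitute $dz_l=z_l(dy_l+\eta_l)$ and invert the Jacobian. Modulo the span of the $\eta_l$, this gives

$$0=dy_1\equiv\sum_j\frac{\partial Q}{\partial u_j}\,du_j.$$

Hence $\mathcal M$ contains a nonzero element $\eta=\sum\alpha_l\eta_l$ with $\alpha_l\in E$.

Choose such an element with the fewest terms and with one coefficient equal to $1$. The $\eta_l$ that occur are then linearly independent. The element $\nabla\eta=\sum\dot\alpha_l\eta_l\in\mathcal M$ has fewer terms, so it vanishes. Thus all $\alpha_l$ are constants. Expressing them in a basis of the additive group that they generate, we obtain

$$\eta=dg+\sum_l c_l\,\frac{dg_l}{g_l}$$

with $g,g_l\in E$ and with constants $c_l$ that are linearly independent over $\mathbb Q$.

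By [14, Prop. 4], such a form vanishes in $\Omega_{E/E_0}$, for a subfield $E_0$ containing the $c_l$, only if $g$ and all $g_l$ are algebraic over $E_0$. This applies to $E_0=K(u_1,\dots,u_m)$ because $\eta\in\mathcal M$. Any nonzero coefficient $\rho$ of $\eta$ in the basis $du_j$ now has the stated form, and $\nabla\eta=0$ gives its differential equation. ∎

### B. Algebraic independence for Equation (4)

Let $K\supset K_0$ be an algebraically closed differential field. We extend its derivation to Puiseux series in a variable $s$ by $\dot s=1$. One may think of $s$ as the time elapsed since a blow-up.

**Lemma B.1.** *A Puiseux series solving (4) either lies in $K[[s]]$ or is one of $k$ series of order $-1/k$, called polar solutions. These lie in $\overline{K_0}((s^{1/k}))$ and are permuted transitively by the substitutions $s^{1/k}\mapsto\zeta s^{1/k}$ with $\zeta^k=1$.*

*Proof.* Write $u=\sum c_\beta s^\beta$. Suppose that its order is nonnegative and that $\beta$ is its smallest non-integer exponent. Then $s^{\beta-1}$ occurs in $\dot u$ but not in $F_\tau(u)$, which is impossible.

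If the order $\alpha$ is negative, the leading terms give $\alpha-1=n\alpha$ and $kf_nc_\alpha^k\sin(t+\tau)=1$. So $\alpha=-1/k$, and there are $k$ choices of $c_\alpha$. For $\beta>\alpha$, the coefficient of $s^{\beta-1}$ in (4) expresses $(\beta+n/k)c_\beta$ through earlier coefficients and their derivatives. Since $\beta+n/k>0$, each choice gives exactly one solution, and it lies in $\overline{K_0}((s^{1/k}))$. The substitutions commute with the derivation and permute the leading coefficients transitively. ∎

We next magnify (4), for $\tau=0$, near $t=0$ and $u=\infty$. Put

$$Y:=1-\cos t=\lambda^{2k},\qquad D:=\frac{Y}{\sin t}\frac d{dt}.$$

This embeds the meromorphic germs at $t=0$ in $\mathbb C((\lambda))$, where $D$ acts as $Y\partial_Y=\frac1{2k}\lambda\partial_\lambda$. Let $\psi$ be a power series with a simple zero at the origin such that $\psi(1/u)^k=\int_u^\infty dX/f(X)$, and let $\chi$ be its inverse. We substitute

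$$1/u=\chi(\lambda^2w),\qquad \xi:=w^k. \tag{7}$$

Then $Y\xi=\int_u^\infty dX/f(X)$, so (4) becomes $D\xi=1-\xi-\cot t/f(u)$. That is,

$$D\xi=H(\lambda,w):=1-\xi-Y^\nu\xi^p\,G(\lambda,w). \tag{8}$$

Here $Y^\nu\xi^p=\lambda^{k+2}w^{k+1}$, and $G\in\mathbb C[w][[\lambda]]$ satisfies $G=c+\mathcal O(\lambda)$ with a constant $c\neq0$.

On series in $\lambda$ and $w$ we thus have $D=Y\partial_Y+H\partial_\xi$. Let $\mathcal A$ be the algebraically closed field of Puiseux series in $\lambda$ whose coefficients are algebraic functions of $w$. A prime on such a coefficient means $d/d\xi$.

**Lemma B.2.** *Two distinct polar solutions $U,\tilde U$ of (4) are algebraically independent over $K$.*

*Proof.* Translating time, we assume $\tau=0$. The coefficients of both series lie in $\overline{K_0}$. Expanding a relation in a basis of $K$ over $\overline{K_0}$ shows that dependence over $K$ implies dependence over $\overline{K_0}$, and hence over $K_0$. Suppose that the latter holds.

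Embed $\overline{K_0}$ in the Puiseux series in $\lambda$ over $\mathbb C$, and define $w,\tilde w$ from $U,\tilde U$ by (7). Since $w$ has order $1/k$ in $s$, we can expand

$$\tilde w=\zeta w+\sum_{j\ge2}w_j(\lambda)\,w^j,\qquad\zeta^k=1,\quad\zeta\ne1.$$

Equation (8) for $\tilde w$ reads

$$Y\partial_Y(\tilde w^k)+H(\lambda,w)\,(\tilde w/w)^{k-1}\partial_w\tilde w=H(\lambda,\tilde w).$$

The coefficient of $w^{j-1}$ expresses $(k-1+j)\zeta^{k-1}w_j$ as a polynomial over $\mathbb C[[\lambda]]$ in the $w_l$ and $\lambda\partial_\lambda w_l$ with $l<j$. Hence all $w_j$ lie in $\mathbb C[[\lambda]]$. Modulo $\lambda$, the recursion is solved by $\zeta w$. Therefore $\tilde w\in\zeta w+\lambda\,\mathbb C[[\lambda,w]]$.

After clearing denominators, the assumed relation is an identity in $\mathbb C[[\lambda,w]]$. It makes $\chi(\lambda^2\tilde w)$ algebraic over $\mathbb C(w)((\lambda))$, so this series lies in $\mathcal A$. It has positive order in $\lambda$, and applying $\psi$ gives $\tilde w\in\mathcal A$.

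By (8), the difference $\Delta:=\tilde w^k-w^k=\mathcal O(\lambda)$ satisfies

$$D\Delta+\Delta=c(1-\zeta)Y^\nu\xi^p+\mathcal O(\lambda^{k+3}).$$

The coefficient $\phi$ of $Y^\nu$ in $\Delta$ is thus an algebraic function with $(\nu+1)\phi+(1-\xi)\phi'=c(1-\zeta)\xi^p$. Equivalently,

$$\big((1-\xi)^{-\nu-1}\phi\big)'=c(1-\zeta)\,h.$$

This contradicts Lemma A.1. ∎

**Lemma B.3.** *Let $K\supset K_0$ be any differential field. In a differential extension of $K$, let $u_1,\dots,u_m$ solve (4) with real offsets $\tau_1,\dots,\tau_m$, not necessarily distinct. Suppose that each $u_j$ is transcendental over $K$ but that they are algebraically dependent. Then there are $j\ne l$ and $r\in\mathbb Z$ with $\tau_l-\tau_j=r\pi$ and $u_l=(-1)^ru_j$.*

*Proof.* Pass to a minimal dependent subfamily and put $\tilde K:=\overline{K(u_3,\dots,u_m)}$. Both $u_1$ and $u_2$ are transcendental over $\tilde K$, and $Q(u_1,u_2)=0$ for an irreducible $Q\in\tilde K[X_1,X_2]$.

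Let $U$ be a polar solution over $\tilde K$ for the offset $\tau_1$. Then $u_1\mapsto U$ is a differential embedding of $\tilde K(u_1)$. Every root $V$ of $Q(U,\cdot)$ is the image of $u_2$ under an extension of it. So $V$ is transcendental over $\tilde K$ and solves (4) for the offset $\tau_2$.

Suppose $V\in\tilde K[[s]]$. A substitution from Lemma B.1 then gives $Q(\tilde U,V)=0$ for a polar solution $\tilde U\ne U$. Both $U$ and $\tilde U$ would be algebraic over $\tilde K(V)$, contrary to Lemma B.2. Thus every root $V$ is polar. All roots are algebraic over $\tilde K(U)$, so Lemma B.2 allows only one. Hence $Q$ has degree one in $X_2$, and by symmetry in $X_1$.

It follows that $u_2$ is a Möbius function of $u_1$. This function fixes $\infty$, because $U$ and $V$ have negative order. So $u_2=Au_1+B$ with $A,B\in\tilde K$ and $A\neq0$, and

$$\dot AX+\dot B+AF_{\tau_1}(X)=F_{\tau_2}(AX+B).$$

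Write $S_j:=\sin(t+\tau_j)$. The coefficients of $X^n$, $X^{n-1}$ and $X$ give, in turn,

$$A^k=S_1/S_2,\qquad B=0,\qquad \dot A/A=f_1(S_1-S_2).$$

Thus $S_1/S_2$ has an entire logarithmic derivative. This forces $\tau_2-\tau_1=r\pi$ with $r\in\mathbb Z$. The constant coefficient then gives $A=(-1)^r$. ∎

### C. Exclusion of Equation (6) for $n\ge4$

Let $u_l(t)=u(t+\tau_l)$ be the translates in Proposition III.2. Suppose that (6) holds with $K=K_1$, and put $\tilde K:=K_1(u_l:l\ne j)$.

The elements of $\tilde K$ are meromorphic near $[0,\infty)$. Move the time origin to a point $t_1>0$ with $t_1+\tau_j\in2\pi\mathbb Z$. Then $\tilde K$ embeds in $\mathbb C((\lambda))$, and $u_j$ solves (4) with $\tau=0$. Send $u_j$ to $1/\chi(\lambda^2w)$, which is transcendental over $\mathbb C((\lambda))$, and extend this embedding to $\overline{\tilde K(u_j)}\to\mathcal A$. It carries $d/dt$ to $(\sin t/Y)D$ and $\partial/\partial u_j$ to $(\partial_\xi u_j)^{-1}\partial_\xi$. Put

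$$r:=\rho\,\partial_\xi u_j=\partial_\xi g+\sum_lc_l\frac{\partial_\xi g_l}{g_l}=\sum_\alpha r_\alpha(\xi)Y^\alpha\neq0.$$

The coefficient of $Y^0$ in $\partial_\xi g_l/g_l$ is the logarithmic derivative of the leading coefficient of $g_l$. Hence $r_0$ has an elementary primitive.

Differentiating $Du_j=(Y/\sin t)\,\Phi_j(u_j)$ with respect to $\xi$ and using (6) gives $Dr=-r\,\partial_\xi H$, that is,

$$Y\partial_Yr+\partial_\xi(Hr)=0. \tag{9}$$

Let $\alpha$ be the lowest exponent in $r$. Then $\alpha r_\alpha+((1-\xi)r_\alpha)'=0$, so $r_\alpha=C(1-\xi)^{\alpha-1}$ with a constant $C\ne0$. Put

$$\beta:=\alpha+\nu,\qquad\phi:=c\,\xi^pr_\alpha-(1-\xi)r_\beta.$$

The function $\phi$ is algebraic, and the coefficient of $Y^\beta$ in (9) says that $\phi'=\beta r_\beta$.

If $\beta\ne0$, this gives $\big((1-\xi)^{-\beta}\phi\big)'=\beta cC\,h$. If $\beta=0$, then $\phi$ is constant and $cC\,h=r_0+\phi/(1-\xi)$. In both cases $h$ has an elementary primitive, contrary to Lemma A.1. ∎

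### D. Exclusion of Equation (6) for $n=3$

Keep $\tilde K$ as in Appendix C and translate time so that $\tau_j=0$. Write

$$\Phi(X):=\cos t-f(X)\sin t=\varphi_3X^3+\varphi_1X+\varphi_0.$$

Suppose that (6) holds, and let $d$ be the degree of $\rho$ over $\tilde K(u_j)$. The norm of $\rho$ has logarithmic derivative $-d\,\Phi'(u_j)$. Over the algebraic closure of $\tilde K$, factor the norm as $C\prod_l(u_j-r_l)^{-d\kappa_l}$, with distinct $r_l$ and nonzero rational $\kappa_l$. Then

$$\sum_l\kappa_l\,\frac{\Phi(X)-\dot r_l}{X-r_l}=\Phi'(X)+\mu,\qquad\mu:=\frac{\dot C}{d\cdot C}. \tag{10}$$

The right side has no poles in $X$, so each $r_l$ solves (4). The coefficients of $X^2$ and $X$ give

$$\sum_l\kappa_l=3,\qquad\sum_l\kappa_lr_l=0. \tag{11}$$

By Lemma B.3, those $r_l$ that are transcendental over $K_1$ are algebraically independent. By (11) there are none. So all $r_l$ lie in $\overline{K_1}$.

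Embed $\overline{K_1}$ in the Puiseux series in $z=e^{\mathrm it}$ over $\overline{\mathbb C(t)}$. Differentiation does not lower the order in $z$. Moreover $\sin t$ has order $-1$, and $\cot t=-\mathrm i+\mathcal O(z^2)$. The equation

$$f(r_l)=\cot t-\dot r_l/\sin t$$

shows that $r_l$ has nonnegative order and that its constant term is a root of $f+\mathrm i$.

Since $f$ has a local minimum, its two critical points are real and distinct. The polynomial $f+\mathrm i$ has no real root, so its three roots are simple. They are not collinear: by the Gauss–Lucas theorem, a line containing them would contain both critical points and so be the real axis.

Distinct solutions $r,\tilde r$ have distinct constant terms. Otherwise

$$\frac{\dot r-\dot{\tilde r}}{r-\tilde r}=-\sin t\;\frac{f(r)-f(\tilde r)}{r-\tilde r}$$

would have order $-1$, which no logarithmic derivative has.

Taking constant terms in (11), we see that the $\kappa_l/3$ are the barycentric coordinates of $0$ in the triangle of roots of $f+\mathrm i$. As $f_2=0$, the centroid of this triangle is $0$. Hence there are exactly three $r_l$, and each $\kappa_l$ equals $1$.

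Put $P:=\prod_l(X-r_l)=X^3+AX+B$. Equation (10) becomes $\dot AX+\dot B+\Phi P'=(\Phi'+\mu)P$. Comparing coefficients yields

$$\mu=2(\varphi_1-\varphi_3A),\qquad B=\varphi_0/\varphi_3,\qquad\dot A=\mu A,\qquad\dot B=\tfrac32\mu B.$$

In particular $B,\mu,A\in K_0$. At $t=0$, the function $\varphi_3$ has a simple zero and $\varphi_0=1$. So $B$ has a simple pole, and $\mu$ has a simple pole with residue $-\frac23$. The first equation then gives $A$ a double pole. Thus $\mu=\dot A/A$ has residue $-2$, a contradiction. ∎

### E. Algebraic independence for Equation (5)

The function $q$ is transcendental over $K_1$. Embed $\overline K$, where $K=K_1(q)$, in the field $\mathcal Q$ of Puiseux series in $1/q$ over $\overline{K_1}$. Differentiation does not raise the degree in $q$.

A solution of (5) in $\mathcal Q$ must therefore have degree $\frac12$. There are two opposite choices of its leading coefficient, and each determines the remaining coefficients recursively. So there are exactly two solutions $r_j^\pm$, and

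$$\big(B_j(r_j^+-r_j^-)\big)^2=4b\delta e^{-\delta\tau_j}\sin(t+\tau_j)\,q+\text{terms of lower degree}. \tag{12}$$

**Step 1: Equation (5) has no solution in $\overline K$.** Suppose that $r$ is one. It is not in $K$, and its conjugates are solutions. Hence $K(r)=K(r_j^+,r_j^-)=K(\sqrt S)$ for a squarefree $S\in K_1[q]$.

Suppose that $S$ has a root $q_*\ne0$ in $\overline{K_1}$. The expansions of $r$ and $1/r$ in powers of $q-q_*$ then both contain non-integer exponents. One of them has nonnegative order, and each solves a Riccati equation with coefficients in $K_1[q]$. Also

$$\tfrac{d}{dt}(q-q_*)=-(\dot q_*+\delta q_*)-\delta(q-q_*).$$

Here $\dot q_*+\delta q_*\neq0$, since otherwise $q$ would be a constant multiple of $q_*$. Considering the smallest non-integer exponent, as in Lemma B.1, gives a contradiction.

So $S$ has no nonzero root. Since $(r_j^+-r_j^-)^2/S$ is a square in $K$, (12) shows that $S$ is $q\sin(t+\tau_j)$ times a square. Thus $\sqrt{q\sin(t+\tau_j)}\in K(r)$. Realize $r$ as an analytic germ. It solves a Riccati equation with entire coefficients, so it extends meromorphically to $\mathbb C$. The square root does not, which is a contradiction.

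**Step 2: The joint Galois group is $SL_2^m$.** Let $\Psi_j$ solve

$$\dot\Psi_j=\begin{pmatrix}0&A_j\\-B_j&0\end{pmatrix}\Psi_j,\qquad\det\Psi_j=1,$$

with first column $(u_jv_j,\,v_j)^{\mathsf T}$. The identity component of a proper algebraic subgroup of $SL_2$ fixes a line. For the differential Galois group over $K$, such a line would give a solution of (5) in $\overline K$ (see [15]). By Step 1, each system therefore has Galois group $SL_2$.

We use the Goursat–Kolchin–Ribet lemma [16, Sec. 1.8] in the following form. If a proper algebraic subgroup of $SL_2^m$ projects onto every factor, then two of the $m$ standard representations are isomorphic on its identity component.

If the joint group were proper, two systems $j\ne l$ would thus be equivalent over $\overline K$. A Möbius map over $\overline K$ would transform the $j$-th equation (5) into the $l$-th, and so carry $\{r_j^+,r_j^-\}$ to $\{r_l^+,r_l^-\}$. It would identify the quotients $(X-r^+)/(X-r^-)$ of the two equations, up to inversion and a factor in $\mathcal Q$.

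For a generic solution $X$, this quotient has logarithmic derivative $B(r^+-r^-)$. Hence, for one choice of sign,

$$B_j(r_j^+-r_j^-)\pm B_l(r_l^+-r_l^-)$$

is a logarithmic derivative in $\mathcal Q$, and has degree at most $0$. By (12),

$$e^{-\delta\tau_j}\sin(t+\tau_j)\equiv e^{-\delta\tau_l}\sin(t+\tau_l).$$

The two amplitudes differ, so this is impossible.

**Step 3: Conclusion.** The transcendence degree of a Picard–Vessiot extension equals the dimension of its Galois group [15]. The entries of $\Psi_1,\dots,\Psi_m$ therefore generate a field of transcendence degree $3m$ over $K$. Since $\det\Psi_j=1$, this field is generated by the $u_j$, the $v_j$ and one further entry of each $\Psi_j$. These $3m$ functions are algebraically independent. ∎
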